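# Pricing of Reusable Resources under Ambiguous Dependence of Service Times

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pricing models for reusable resources usually take service times to be independent, although cars leave a garage together and computing jobs end in batches. We study multi-product pricing of one resource without this assumption. Each service time, given the history at its sale, has a distribution in an ambiguity set, and the joint distribution is otherwise arbitrary. We solve the finite-horizon maximin problem exactly, for every capacity and time-varying demand, when products have unit size and the ambiguity sets have stochastically largest elements satisfying an explicit nesting condition. A common distribution with decreasing failure rate qualifies. The value is that of a *non-reusable* pricing problem on a random calendar and is computed by a recursion in one state variable. The nesting condition is also necessary for this identity to hold for all demand data. If demand is stationary and only the mean service times are bounded, we find the long-run value exactly for unit sizes, and in the large-system limit for arbitrary sizes. That limit is strictly below the deterministic approximation. Finally, for $C$ units, unit sizes and arbitrary ambiguity sets, our policy earns a fraction $1-(1+1/C)^{-C}$ of the deterministic bound, and no larger fraction can be guaranteed.

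**Keywords:** dynamic pricing; reusable resources; distributional ambiguity; dependent service times; renewal theory

## 1 Introduction

A seller of cloud servers or parking spaces must weigh each sale against the sales that it blocks until the resource comes back. If resources never return, the remaining stock is the only state variable and optimal prices are easy to compute (Gallego and van Ryzin 1994). If they return after generally distributed service times, the state must record the age of every job, and the dynamic program has exponential size.

The literature has therefore developed approximations. Levi and Radovanović (2010), Besbes et al. (2019) and Elmachtoub and Shi (2023) give guarantees for static policies. Balseiro et al. (2023) show that stock-dependent prices approach the deterministic bound faster. For time-varying demand, Rusmevichientong et al. (2020) obtain half of the optimal revenue. Feng et al. (2022) obtain a fraction $1-O(\sqrt{\log C/C})$ with $C$ units, which Aminian et al. (2026) sharpen. Doan et al. (2020), whose paper is our starting point, let the distributions of demand and service time be ambiguous. They pose a maximin pricing problem and bound its large-system value between two deterministic programs, which in general do not agree.

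All these models have independent service times, and the large-capacity results rest on that independence. Yet the empirical distributions from which ambiguity sets are built say nothing about dependence. In parking and cloud computing, one event can end many services at once, and the shape of the service-time distribution can vary with congestion. We therefore ask the question of Doan et al. with the dependence also ambiguous. Agrawal et al. (2012) study unknown dependence in static optimization, and Xin and Goldberg (2022) solve an inventory problem with conditional moment information. We know of no comparable result for reusable resources.

We make three contributions. First, we solve the maximin problem exactly for unit-size products whose largest service-time distributions satisfy a nesting condition (Theorem 1). The worst case has last-in-first-out departures, the ages of the jobs drop out, and a problem of Gallego–van Ryzin type remains. For general sizes the solution is asymptotically exact. The nesting condition characterizes when this reduction holds (Theorem 2), and for a common distribution it says that the renewal function is concave. Second, for unit sizes and arbitrary ambiguity sets, we determine the best possible guarantee relative to the deterministic bound (Theorem 3 and Corollary 1). Third, for stationary demand and arbitrary product-specific bounds on the means, we give an explicit large-system limit of the long-run value (Theorem 4). There the deterministic approximation is wrong at first order for every nontrivial demand curve.

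Several ingredients have precedents. Splitting revenue into a surplus and a charge for occupied capacity underlies Rusmevichientong et al. (2020), and ranking identical units is due to Goyal et al. (2020). The constant $1-(1+1/C)^{-C}$ is known from matching with adversarial arrivals, both without reuse (Kalyanasundaram and Pruhs 2000) and with deterministic durations (Chowdhury 2026).

Section 2 sets up the model. Section 3 constructs the worst case and the optimal policy, and Section 4 treats mean constraints. Section 5 gives two examples, and Section 6 lists open questions.

## 2 Problem Description and Formulations

A provider has $C$ units, all initially free, and sells $n$ products in periods $t=1,\dots,T$. Product $i$ needs $c_i\in\{1,\dots,C\}$ units. We put $\bar c=\max_i c_i$ and speak of *unit sizes* if $\bar c=1$.

There is at most one request per period, so we name a job by its period of sale $s$. With service time $\tau_s\in\{1,2,\dots,\infty\}$, the job holds its units in periods $s,\dots,s+\tau_s-1$. It is *carried into* period $t$ if $s<t<s+\tau_s$.

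At the start of period $t$, the provider sees the carried jobs. For each product it posts either a price in a compact set $\mathcal P_i\subset[0,\infty)$ or a null price that nobody accepts. The null price is mandatory if the product does not fit. A request for product $i$ then arrives with probability $r_i^t$, independently of the past, where $\sum_i r_i^t\le1$. Given the past, it accepts price $p$ with an unknown probability that is at least $\underline a_i^t(p)$ and may equal it. The function $\underline a_i^t$ is upper semicontinuous. The price is paid on acceptance.

A *tail* is a nonincreasing function $\beta:\{0,1,\dots\}\to[0,1]$ with $\beta(0)=1$. Product $i$ has a nonempty, pointwise closed set $\mathcal U_i$ of tails. An *environment* is a rule that uses the past and private randomness to decide acceptances and departures, including departures after $T$. Let $\mathcal F_s$ be the provider's information up to and including the sale in period $s$. An environment is *admissible* for a policy if it respects the acceptance bounds and, whenever product $i$ is sold in period $s$,

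$$\big(\mathbb P(\tau_s>u\mid\mathcal F_s)\big)_{u\ge0}\in\mathcal U_i. \tag{1}$$

Policies may be randomized and may depend on the whole history. The maximin problem is

$$Z^*=\sup_{\text{policies}}\ \inf_{\text{admissible environments}}\mathbb E[\text{total revenue}]. \tag{2}$$

This is problem (9) of Doan et al. (2020) with (1) in place of independent, identically distributed service times. We also allow unbounded service times and period-dependent acceptance, and departures are observed without their one-period lag.

For a real number $v$, define

$$H_i^t(v)=r_i^t\max_{p\in\mathcal P_i}\underline a_i^t(p)\,(p-v)^+. \tag{3}$$

This function is nonnegative, nonincreasing, convex and $r_i^t$-Lipschitz. To *price at bid* $v$ means to post a maximizer in (3) if $H_i^t(v)>0$, and the null price otherwise.

Our proofs use one accounting identity. Assign to job $s$ an $\mathcal F_s$-measurable *rent* $y_s^t$ for each period $t>s$. The *surplus* $S_s$ is the price paid minus $\sum_{u\ge1}y_s^{s+u}\,\mathbb P(\tau_s>u\mid\mathcal F_s)$, and is zero if there is no sale. Let $Y_t$ be the sum of $y_s^t$ over the jobs carried into $t$. Conditioning on $\mathcal F_s$ gives

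$$\mathbb E[\text{total revenue}]=\sum_{t\le T}\mathbb E[S_t]+\sum_{t\ge1}\mathbb E[Y_t]. \tag{4}$$

The sums converge absolutely in all our applications.

## 3 Non-Reusable Reformulation

In this section, rents vanish after $T$. In formulas for period $t$, sums over $u$ run from $1$ to $T-t$ unless marked otherwise.

Given tails $\beta_1,\dots,\beta_n$, define backward in time, for $x=0,\dots,C$,

$$g^t(x)=\sum_{i:\,c_i\le x}H_i^t\Big(\sum_u\beta_i(u)\big[g^{t+u}(x)-g^{t+u}(x-c_i)\big]\Big),\qquad Z^P=\sum_{t=1}^Tg^t(C). \tag{5}$$

This takes $O(nCT^2)$ arithmetic operations and $O(nCT)$ evaluations of (3). For $u=1,\dots,T-1$, define also

$$\nu_i(u)=\beta_i(u)-\sum_{l=1}^{u-1}\omega(l)\beta_i(u-l),\qquad \omega(u)=\max_i\nu_i(u). \tag{6}$$

We call the tails *nested* if every $\nu_i(u)$ is nonnegative. Remark 1 gives examples.

**Assumption 1.** *Each $\mathcal U_i$ has a pointwise largest element $\beta_i$, and these tails are nested.*

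Singletons and Kolmogorov balls, for instance, have largest elements.

**Lemma 1.** *Let the tails be nested, and put $f_i(u)=\beta_i(u-1)-\beta_i(u)$ and $\eta_i=\omega-\nu_i$. Then $\sum_{u<T}\omega(u)\le1$, and there are numbers $f(u)\ge0$ such that, for all $i$ and $1\le u<T$,*

$$f_i(u)+\nu_i(u)=\mathbb I\{u=1\}+\sum_{l=1}^{u-1}\nu_i(l)f(u-l), \tag{7}$$

$$f(u)+\eta_i(u)=f_i(u)+\sum_{l=1}^{u-1}\eta_i(l)f(u-l). \tag{8}$$

*Proof.* Let $B_i,F_i,N_i,W$ be the generating functions of $\beta_i,f_i,\nu_i,\omega$ over $u\ge1$, taken modulo $\zeta^T$. Then $N_i=(1-W)B_i$ and $F_i=\zeta-(1-\zeta)B_i$. Define $F=\sum_u f(u)\zeta^u$ by $(1-F)(1-W)=1-\zeta$.

We get $N_i(1-F)=\zeta-F_i$, which is (7). Subtracting (7) from $F+W=\zeta+WF$ gives (8). For each $u$, some $i$ has $\eta_i(u)=0$, so (8) shows by induction that $f\ge0$. Hence $(1-W)/(1-\zeta)=1/(1-F)$ has nonnegative coefficients. These coefficients are $1-\sum_{l\le u}\omega(l)$. □

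The lemma gives (5) its meaning. By (6), any sequences $b,w$ satisfy

$$w^t=b^t+\sum_u\omega(u)w^{t+u}\ \ \forall t\quad\Longrightarrow\quad\sum_u\beta_i(u)b^{t+u}=\sum_u\nu_i(u)w^{t+u}. \tag{9}$$

So $V^t(x)=g^t(x)+\sum_u\omega(u)V^{t+u}(x)$ obeys

$$V^t(x)=\sum_u\omega(u)V^{t+u}(x)+\sum_{i:\,c_i\le x}H_i^t\Big(\sum_u\nu_i(u)\big[V^{t+u}(x)-V^{t+u}(x-c_i)\big]\Big). \tag{10}$$

For nested tails, (10) is the Bellman equation of a problem in which *stock never returns*. After each selling period, the calendar jumps forward by $u$ with probability $\omega(u)$. The season ends with the remaining probability, or on passing $T$. Given a jump $u$, a sale of product $i$ just made depletes $c_i$ units with probability $\nu_i(u)/\omega(u)$, which is one if the products share a tail. Summing the definition of $V^t$ gives

$$Z^P=\sum_{t=1}^T\Big(1-\sum_{l<t}\omega(l)\Big)V^t(C), \tag{11}$$

with nonnegative weights.

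### 3.1 Non-Reusable Revenue as an Upper Bound

An environment is *last-in-first-out* (LIFO) if, whenever a job $s$ is carried into a period $t\le T$, so is every job that was carried into $s$.

**Proposition 1.** *Let $\beta_1,\dots,\beta_n$ be any tails. In a LIFO environment with acceptance probabilities $\underline a_i^t$ and conditional tails $\beta_i$ in (1), the expected revenue is at most $Z^P$.*

*Proof.* Give a job of product $i$ sold at free capacity $x$ the rent $g^t(x)-g^t(x-c_i)$ for period $t$. Let $s_1<\dots<s_m$ be the jobs carried into $t$, and let $x_t$ be the free capacity. By the LIFO property, the jobs carried into $s_j$ were exactly $s_1,\dots,s_{j-1}$. The rents therefore telescope to $Y_t=g^t(C)-g^t(x_t)$. By (3) and (5), the expected surplus given the past is at most $g^t(x_t)$. Now apply (4). □

The difficulty is to make departures LIFO while each new job keeps its prescribed distribution, whatever has been observed. We do this with a recursive randomized stopping rule, in the spirit of Rost (1971).

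**Proposition 2.** *If the tails are nested, there is a single environment that satisfies the hypotheses of Proposition 1 for every policy.*

*Proof.* Let $I_s$ be the product requested in period $s$, with $I_s=1$ if there is no request. Take independent uniform variables $\xi_{s,t},\xi'_{s,t}$ on $[0,1)$ for $s<t\le T$. The vectors $X_s=(I_s,\xi_{s,\cdot},\xi'_{s,\cdot})$ are independent. Acceptances use separate independent randomness.

We define times $s<D_s\le\bar D_s\le T+1$ for $s=T,\dots,1$. The *walk of $s$* starts at $s+1$ and moves from $t$ to $\bar D_t$ until it reaches $T+1$. Put $i=I_s$ and read $0/0$ as $1$. Let $D_s$ be the first point $t$ of the walk such that

$$t=T+1\quad\text{or}\quad\xi_{s,t}<\frac{f_i(t-s)}{f_i(t-s)+\nu_i(t-s)}.$$

Let $\bar D_s$ be the first point $t\ge D_s$ of the walk such that

$$t=T+1\quad\text{or}\quad\xi'_{s,t}<\frac{f(t-s)}{f(t-s)+\eta_i(t-s)}.$$

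Backward induction on $s$ gives two facts.

- (a) $D_s$ and $\bar D_s$ are functions of $X_s,\dots,X_T$.
- (b) For $s<t\le T$, the vectors $X_s,\dots,X_{t-1}$ determine the points of the walk up to $t$, as well as $\min(D_s,t+1)$ and $\min(\bar D_s,t+1)$.

*Distributions.* We claim that, for $s+u\le T$,

$$\mathbb P(D_s=s+u\mid I_s=i)=f_i(u),\qquad \mathbb P(\bar D_s=s+u\mid I_s=i)=f(u).$$

Suppose this holds for all later periods. By (a) and (b), a step from a point $t$ lands at $t+u\le T$ with probability $f(u)$, independently of the walk and the stopping decisions up to $t$.

Given $I_s=i$, let $A(u)$ be the probability that the walk visits $s+u$ with $D_s\ge s+u$. Suppose $A(l)=f_i(l)+\nu_i(l)$ for $l<u$. Then the walk visits $s+l$ with $D_s>s+l$ with probability $\nu_i(l)$, so (7) gives $A(u)=f_i(u)+\nu_i(u)$. This proves the first formula. In the same way, the probability of visiting $s+u$ with $D_s\le s+u\le\bar D_s$ is, inductively, the right side of (8). It thus equals $f(u)+\eta_i(u)$, which proves the second formula.

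*Admissibility.* If a job is sold in period $s$ and $D_s\le T$, set $\tau_s=D_s-s$. If $D_s=T+1$, draw $\tau_s$ independently from $\beta_i$ conditioned on exceeding $T-s$. By (b), the jobs carried into $t$ are determined before the request of period $t$, so this is an environment. Also by (b), $\mathcal F_s$ depends on $X_s,\dots,X_T$ only through $I_s$. By (a), the conditional tail of $\tau_s$ is therefore $\beta_i$ under every policy.

*Order of departures.* We show by backward induction on $s$ that $\bar D_{s'}\le t$ whenever $t$ lies on the walk of $s$ and $s<s'<t$. Let $t'$ be the last point of that walk with $t'\le s'$, so that $s'<\bar D_{t'}\le t$. If $s'=t'$, we are done. Otherwise, the induction hypothesis for $t'$, whose walk contains $\bar D_{t'}$, gives $\bar D_{s'}\le\bar D_{t'}\le t$. Taking $t=D_s$ shows that $s<s'<D_s$ implies $D_{s'}\le D_s$. This is the LIFO property. □

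### 3.2 Analysis of Rent-Based Policies

The following policy is defined for arbitrary ambiguity sets. Choose positive integers $K,L$ with $K(L+\bar c-1)\le C$, and form $K$ disjoint blocks of $L+\bar c-1$ units. A block is *open* if fewer than $L$ of its units are busy, so any product fits in an open block. For unit sizes our default is $L=1$ and $K=C$, so that blocks are single units.

Put $g_0^t=0$. For $t=T,\dots,1$ and $k=1,\dots,K$, compute

$$\begin{aligned}
v_{ik}^t&=\frac{c_i}{L}\max_{\beta\in\mathcal U_i}\sum_u\beta(u)\,b_k^{t+u}, & h_k^t&=\sum_iH_i^t(v_{ik}^t),\\
g_k^t&=\max\{g_{k-1}^t,h_k^t\}, & b_k^t&=g_k^t-g_{k-1}^t.
\end{aligned} \tag{12}$$

In period $t$, the *rent policy* selects the open block $k$ with the largest $h_k^t$, breaking ties toward larger $k$. It prices product $i$ at bid $v_{ik}^t$ and places any new job in block $k$. If no block is open, it posts null prices. Write $G_k=\sum_tg_k^t$.

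**Proposition 3.** *The rent policy earns at least $G_K$ in every admissible environment.*

*Proof.* Give a job of product $i$ in block $k$ the rent $c_ib_k^t/L\ge0$. Its expected total rent is at most $v_{ik}^t$ by (1). Let $O$ be the set of open blocks in period $t$. Then

$$Y_t\ge\sum_{k\notin O}b_k^t,\qquad\mathbb E[S_t\mid\text{past}]\ge\max_{k\in O}h_k^t,$$

where an empty maximum is zero. Let $k'$ be the largest index in $O$ with $b_{k'}^t>0$. Then $h_{k'}^t=g_{k'}^t\ge\sum_{k\in O}b_k^t$. If there is no such index, this sum is zero. In both cases, rent plus expected surplus is at least $g_K^t$, and (4) completes the proof. □

Our main result is that the two bounds meet.

**Theorem 1.** *Let Assumption 1 hold.*

*i) For unit sizes, $Z^*=Z^P$. The rent policy and the environment of Proposition 2 form a saddle point of (2).*

*ii) For arbitrary sizes, $\big(1-5(\bar c/C)^{1/4}\big)Z^P\le Z^*\le Z^P$.*

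*Proof.* Propositions 1 and 2 give the upper bounds. For the lower bounds, take any $L\ge\bar c$ and put $w_k^t=b_k^t+\sum_u\omega(u)w_k^{t+u}$. Since $b_k\ge0$, the tail $\beta_i$ attains the maximum in (12). So (9) gives

$$v_{ik}^t=\frac{c_i}{L}\sum_u\nu_i(u)w_k^{t+u}.$$

We show by backward induction that $w_k^t\le w_{k-1}^t$ for $k\ge2$. Suppose this holds after period $t$. Since $\nu_i\ge0$, we have $v_{ik}^t\le v_{i,k-1}^t$. Hence $h_k^t$ is nondecreasing in $k$, and $g_k^t=h_k^t$. The Lipschitz property of $H_i^t$, together with $\sum_ir_i^t\le1$, $c_i\le L$ and $\nu_i\le\omega$, gives

$$b_k^t=h_k^t-h_{k-1}^t\le\sum_u\omega(u)\big(w_{k-1}^{t+u}-w_k^{t+u}\big).$$

Thus $w_k^t\le\sum_u\omega(u)w_{k-1}^{t+u}\le w_{k-1}^t$, which closes the induction. In particular, for all $t$ and $k\ge1$,

$$g_k^t=\sum_iH_i^t\Big(\frac{c_i}{L}\sum_u\beta_i(u)\big[g_k^{t+u}-g_{k-1}^{t+u}\big]\Big). \tag{13}$$

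For unit sizes and $L=1$, this is (5). Hence $G_C=Z^P$, and Proposition 3 proves i).

For ii), let $\hat V^t(k)=\sum_{l\le k}w_l^t$. By (9) and (13), this is the value of a *coarse* version of problem (10). The coarse problem has $K$ units, and a sale of product $i$ depletes one of them with probability $(c_i/L)\nu_i(u)/\omega(u)$.

Couple the two problems by using the same requests, reservation prices and calendar jumps. A coarse depletion requires the original depletion event and the success of an extra coin with probability $c_i/L$. Revealing these variables after each period does not change the coarse value, because that problem is a Markov decision process.

Let the coarse seller simulate an optimal policy for (10). While its stock lasts, it posts the simulated prices independently with probability $\lambda=(KL/C)(1-K^{-1/3})$, and null prices otherwise.

Condition on the whole simulated path, which depletes at most $C$ units. Before any given sale, the number of coarse depletions is at most a sum of independent indicators whose mean is at most $\lambda C/L=K-K^{2/3}$. By Chebyshev's inequality, this sum reaches $K$ with probability at most $K^{-1/3}$. Therefore

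$$\hat V^t(K)\ge\frac{KL}{C}(1-K^{-1/3})^2\,V^t(C).$$

By (11) and its coarse analogue, the same factor bounds $G_K$ below in terms of $Z^P$.

Put $M=C/\bar c$. The claim is trivial if $M<16$. Otherwise, take $L=\bar c\lceil M^{1/4}\rceil$ and $K=\lfloor C/(L+\bar c-1)\rfloor$. Then $K\ge M^{3/4}/4$ and

$$\frac{KL}{C}\ge\frac{L}{L+\bar c}-\frac LC\ge1-\tfrac32M^{-1/4}.$$

The factor is therefore at least $1-5M^{-1/4}$. □

Nesting is exactly what the identity $Z^*=Z^P$ requires.

**Theorem 2.** *Suppose $\beta_1,\dots,\beta_n$ are not nested. Then there is an instance with $\mathcal U_i=\{\beta_i\}$, unit sizes, $C=2$ and horizon at most $T$ in which $Z^*>Z^P$.*

*Proof.* Let $\nu_j(N)<0$, and take horizon $N+1$. In period $s$, a request for product $i_s$ arrives surely and has a known reservation price $p_s\in\mathcal P_{i_s}$. Take $i_1=j$. For $2\le s\le N$, choose $i_s$ with $\nu_{i_s}(N+1-s)=\omega(N+1-s)$. The last product is arbitrary.

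Write $v_k^s=v_{i_sk}^s$ in (12), and choose $p_s=2v_1^s+1$ backward in time. If $b_2\le b_1$ after period $s$, then $0\le v_2^s\le v_1^s<p_s$. So $h_2^s\ge h_1^s>0$, and

$$b_2^s=v_1^s-v_2^s<v_1^s+1=b_1^s.$$

By induction, $g_k^s=h_k^s$ throughout, so $G_2=Z^P$. The rent policy sells whenever it can and prefers unit 2.

Call a period *bad* if it starts with unit 2 free and unit 1 busy. In a bad period, surplus plus rent is $g_2^s+b_1^s\ge g_2^s+1$. If $Z^*\le Z^P$, admissible environments can therefore make the probability of a bad period arbitrarily small. Up to the horizon, (1) is a system of linear equations in the probabilities of finitely many histories. Passing to a limit, we obtain a distribution on histories that satisfies these equations and has no bad period.

Under this distribution, let $\kappa_s$ be the probability that job 1 is carried into period $s$ and a sale occurs in $s$. If job 1 is carried into $t$, then exactly one such job $s\le t$ holds unit 1 in period $t$. Conversely, if such a job holds unit 1 in period $t$, then job 1 is carried into $t$, since its departure would have caused a bad period. Hence (1) gives

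$$\beta_j(t-1)=\sum_{s=2}^t\kappa_s\,\beta_{i_s}(t-s),\qquad t=2,\dots,N+1.$$

From the equation for $t=N+1$, subtract $\omega(l)$ times the equation for $t=N+1-l$, for $l=1,\dots,N-1$. The left side becomes $\nu_j(N)$. For $s\le N$, the coefficient of $\kappa_s$ becomes $\nu_{i_s}(N+1-s)-\omega(N+1-s)=0$. Thus $\nu_j(N)=\kappa_{N+1}\ge0$, a contradiction. □

**Remark 1.** The following observations describe the scope of Assumption 1.

i) For a common tail, $f$ in Lemma 1 is the service-time distribution, and $1-\sum_{l\le u}\omega(l)$ is its renewal sequence. Nesting means that this sequence is nonincreasing, that is, the renewal function is concave over the horizon.

ii) Suppose $\beta_i(u)=\prod_{l\le u}\gamma_i(l)$ with $0\le\gamma_i(l)\le\gamma_j(l+1)\le1$ for all $i,j,l$. After each period, draw one uniform variable and keep a job of product $i$ and age $l$ if the draw is below $\gamma_i(l)$. This environment is LIFO, so Proposition 1 and Theorem 2 show that the tails are nested. This covers any common distribution with decreasing failure rate, such as a mixture of geometric distributions. For one distribution, that implication is classical (Kaluza 1928, Brown 1980).

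iii) Nesting implies $\beta_i(u)\ge\omega(1)\beta_i(u-1)$ for $2\le u<T$. For $T\ge3$, it therefore fails for two geometric tails with different positive parameters. It also fails if $\beta_i(1)>0=\beta_i(T-1)$. In these cases we obtain only the approximation below.

### 3.3 Comparison with the Deterministic Approximation

For arbitrary ambiguity sets, define

$$Z^F=\inf_{y\ge0}\Big\{C\sum_ty^t+\sum_{t,i}H_i^t\Big(c_i\max_{\beta\in\mathcal U_i}\sum_{u=0}^{T-t}\beta(u)y^{t+u}\Big)\Big\}. \tag{14}$$

When the sets have largest elements $\beta_i$, this is the Lagrangian dual of the deterministic approximation with data $\underline a_i^t$ and $\beta_i$. It is then at least the value $Z^D$ of Doan et al. (2020).

**Theorem 3.** *For arbitrary ambiguity sets and sizes,*

$$\big(1-(1+L/C)^{-K}\big)Z^F\le G_K\le Z^*\le Z^F.$$

*For unit sizes, the factor is $1-(1+1/C)^{-C}$. For general sizes, with $L=\lceil\sqrt{\bar cC}\rceil$ and $K$ maximal, it tends to $1-1/e$ as $\bar c/C\to0$.*

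*Proof.* Fix $y\ge0$. Use the acceptance probabilities $\underline a_i^t$ and independent service times with the maximizing tails in (14). Add to the revenue $y^t$ times the capacity left free after each period's sale. The expectation of this larger quantity is at most the expression in (14), so $Z^*\le Z^F$.

Now substitute $y=b_k/L$ in (14). Dropping the terms with $u=0$ can only increase the expression, and $h_k^t\le g_k^t$. Hence

$$Z^F\le\frac CL(G_k-G_{k-1})+G_k,\quad\text{that is,}\quad Z^F-G_k\le\frac{Z^F-G_{k-1}}{1+L/C}.$$

Iterate from $G_0=0$ and apply Proposition 3. For the last claim, note that $KL/C\to1$ and $L/C\to0$. □

With unit sizes and a single block of $L=C$ units, the factor is $1/2$, as in Rusmevichientong et al. (2020). The improvement comes from charging each unit its own rents.

## 4 Mean-Based Formulations

A provider may trust its data only for the mean service times. In this section, demand does not depend on $t$, and

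$$\mathcal U_i=\Big\{\beta:\sum_{u\ge1}\beta(u)\le\mu_i\Big\},\qquad 0<\mu_i<\infty.$$

Thus the conditional mean service time of product $i$ is at most $1+\mu_i$. No relation among the $\mu_i$ is required. Put $\mu=\max_i\mu_i$ and $H(b)=\sum_iH_i(c_i\mu_ib)$, and assume $H(0)>0$.

The function $H$ is convex and eventually zero, so it decreases strictly until it vanishes. Let $\psi$ be its inverse on $[0,H(0)]$, with $\psi(0)$ the first zero of $H$. Define

$$g_0=0,\qquad g_k=H(g_k-g_{k-1}),\qquad b_k=g_k-g_{k-1}. \tag{15}$$

Here $b_k$ solves $H(b)-b=g_{k-1}$. By induction, the solution is unique and positive, and $g_k<H(0)$. Since $g_k$ increases, $b_k$ decreases, so $g$ is concave.

**Theorem 4.** *In the stationary model with mean constraints, the following hold.*

*i) For every $T$,*

$$T\,(g_C-g_{\bar c-1})\le Z^*\le(T+\mu)\,g_C.$$

*The lower bound is guaranteed by pricing product $i$ at bid $\mu_i(g_x-g_{x-c_i})$ whenever $x\ge c_i$ units are free. For unit sizes, the long-run maximin revenue per period is therefore exactly $g_C$.*

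*ii) The long-run upper bound $g_C$ remains valid if each service time must be drawn at the moment of sale, with fresh randomness, from a distribution that depends only on the observed past.*

*iii) Replace $C$ by $\theta C$ and $\mu_i$ by $\theta\mu_i$. If $\theta\to\infty$ and $T/\theta\to\infty$, then $Z^*/T\to z^*$, where*

$$\int_0^{z^*}\frac{dy}{\psi(y)}=C. \tag{16}$$

*This limit is strictly below the deterministic revenue rate $\min_{b\ge0}\{Cb+H(b)\}$.*

*Proof.* Give a job of product $i$ sold at free capacity $x$ the constant rent $g_x-g_{x-c_i}$, also after $T$.

i) Let the jobs carried into $t$ have sizes $d_1,\dots,d_m$ in order of sale, and let $x$ be the free capacity. The $j$th job was sold at free capacity at most $C-d_1-\dots-d_{j-1}$. (The same observation appears in Lemma 6 of Chowdhury 2026.) Concavity and telescoping give $Y_t\ge g_C-g_x$.

If $x\ge\bar c$, the stated policy has expected surplus at least

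$$H(b_{x-\bar c+1})=g_{x-\bar c+1}\ge g_x-g_{\bar c-1}.$$

If $x<\bar c$, its surplus is at least $0\ge g_x-g_{\bar c-1}$. The lower bound follows from (4).

For the upper bound, use the acceptance probabilities $\underline a_i$ and put $q=\mu/(1+\mu)$. After each period, end all jobs with probability $1-q$. Independently, end a newly sold job of product $i$ with probability $1-\mu_i/\mu$. This environment is LIFO. Its conditional tails are $(\mu_i/\mu)q^u$ for $u\ge1$, and they sum to $\mu_i$.

For $t\le T$, we then have $Y_t=g_C-g_x$ under any policy. Since $g_x-g_{x-c_i}\ge c_ib_x$, the expected surplus is at most $H(b_x)=g_x$ if $x\ge1$, and it is zero if $x=0$. Finally, $\mathbb E[Y_{T+u}]\le q^ug_C$. Now apply (4).

ii) Fix $0<\varepsilon<\min(1,1/\mu)$, and again use $\underline a_i$. Call period $t$ *irregular* if, for some job $s$ carried into $t$, a job that was carried into $s$ has left. A job sold in an irregular period gets $\tau=1$. A job of product $i$ sold in a regular period at free capacity $x$ gets the tail $\mu_i\delta(1-\delta)^{u-1}$ for $u\ge1$, where $\delta=\varepsilon^x$.

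In a regular period $s$ with free capacity $x$, every carried job was sold at a free capacity above $x$. Each therefore leaves with probability at most $\varepsilon\delta$ per period, independently of the new job. The expected number of periods that job $s$ makes irregular is at most

$$\sum_{u\ge1}\mu\delta(1-\delta)^{u-1}\cdot Cu\varepsilon\delta=\mu C\varepsilon.$$

In a regular period, rent plus expected surplus is at most $g_C$, as in i). In an irregular period, it is at most $Cg_C+p^{\max}$, where $p^{\max}$ is the largest price. The expected rent after $T$ is at most $Cg_C\varepsilon^{-C}$. So long-run revenue per period is at most $g_C+\mu C\varepsilon(Cg_C+p^{\max})$. Let $\varepsilon\to0$.

iii) Let $\Phi(z)=\int_0^zdy/\psi(y)$. Convexity gives $\psi(y)\le\psi(0)(1-y/H(0))$. So $\Phi$ diverges at $H(0)$, and (16) has a unique solution $z^*<H(0)$.

In the scaled problem, (15) reads $g_k-g_{k-1}=\psi(g_k)/\theta$. Since $\psi$ decreases,

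$$1+\ln\frac{\psi(g_k)}{\psi(g_{k-1})}\le\frac{\psi(g_k)}{\psi(g_{k-1})}\le\theta\big[\Phi(g_k)-\Phi(g_{k-1})\big]\le1.$$

Summing over $k\le\theta C$ gives first $g_{\theta C}\le z^*$, and then

$$\Phi(g_{\theta C})\ge C-\theta^{-1}\ln\big(\psi(0)/\psi(z^*)\big).$$

Thus $g_{\theta C}\to z^*$. Also $g_{\bar c-1}\le\bar c\,\psi(0)/\theta\to0$, so i) gives the limit.

It remains to show that $Cb+H(b)>z^*$ for every $b\ge0$. This is clear if $H(b)\ge z^*$, because $H(0)>z^*$. Otherwise, $\psi(y)<b$ for $y>H(b)$, so (16) gives $C>(z^*-H(b))/b$. □

Part ii) shows that common shocks are not needed for the loss. It is enough that the shape of the distribution can depend on the state, as in rectangular robust dynamic programming (Iyengar 2005).

**Corollary 1.** *For every $C$, the infimum of $Z^*/Z^F$ over unit-size instances with $Z^F>0$ is $1-(1+1/C)^{-C}$. It is approached with one product, one price and a known geometric service-time distribution.*

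*Proof.* Theorem 3 gives the lower bound. For the upper bound, let requests arrive with probability $r<1$ and always accept the only price, which is 1. Let the tail be $q^u$, where $q=\mu/(1+\mu)$ and $r(1+\mu)=C$. Since $H_1(v)\ge r(1-v)$, formula (14) gives $Z^F\ge rT$.

The environment in the proof of Theorem 4 i) has exactly this tail, so $Z^*\le(T+\mu)g_C$. With $\rho=r\mu=C-r$, recursion (15) gives

$$g_C=r\Big[1-\Big(\frac{\rho}{1+\rho}\Big)^C\Big].$$

Let $T\to\infty$ and then $r\to0$. □

## 5 Numerical Examples

The first example checks Theorems 1 and 2 by hand. Take $C=2$, $T=3$ and one unit-size product with tail $\beta$, requested in every period and accepted at the only price 1. Accepting every request is optimal, and only the third can be blocked. Given that job 1 is carried into period 2, the two jobs are carried into period 3 with probabilities $\beta(2)/\beta(1)$ and $\beta(1)$, and these events can be coupled freely. Hence

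$$Z^*=3-\min\{\beta(2),\beta(1)^2\},\qquad\text{while (5) gives}\qquad Z^P=3-\beta(1)^2.$$

The two values agree exactly when $\nu(2)=\beta(2)-\beta(1)^2\ge0$.

The second example measures the loss in Theorem 4 iii). Take one unit-size product with $r=1$ and reservation prices uniform on $[0,1]$. Then (16) gives $z^*=(1-v)^2/4$, where $v\in(0,1)$ solves $v-1-\ln v=2C/\mu$.

Table 1: Revenue per period in the large-system limit

| $C/\mu$ | 0.10 | 0.25 | 0.50 | 1.00 |
|---|---|---|---|---|
| Deterministic approximation | 0.0900 | 0.1875 | 0.2500 | 0.2500 |
| Maximin value $z^*$ | 0.0642 | 0.1219 | 0.1770 | 0.2245 |
| Ratio | 0.71 | 0.65 | 0.71 | 0.90 |

Even linear demand comes close to the worst ratio $1-1/e$. About 10% of the revenue is still lost when capacity is twice the load at the unconstrained monopoly price.

## 6 Conclusion and Future Research

We have studied maximin pricing of a reusable resource when the dependence among service times is ambiguous. For unit sizes and nested largest tails, the problem is exactly a non-reusable pricing problem with one state variable, and nesting is necessary for this reduction to hold in all instances. For stationary demand with mean constraints, the large-system value is given by (16) and not by the deterministic approximation.

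Three questions remain open. We do not know the exact finite-horizon value for tails that are not nested, or for ambiguity sets without a largest element, such as Wasserstein balls. For unequal sizes, our formulas are exact only asymptotically. Finally, networks of resources may have worst cases that are not last-in-first-out.
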